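# The Shell Bound from Two Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A shell bound controls the true error of a learned hypothesis using the training errors of all the hypotheses it competed with. Hypotheses which perform badly on the training set add almost nothing to the bound.

Here we give a short, direct proof of Langford's observable shell bound [3], with the same constants. The proof compares two independent samples on which the bound fails. The formula printed in [3] has an off-by-one in a Binomial tail, which we correct. The proof in [3] also needs this correction, and we give a counterexample to the uncorrected statement.

## 1 Introduction

The usual union bound charges the same price for every hypothesis. A shell bound charges each one an estimate of its chance of looking misleadingly good. The difficulty is that these estimates come from the very sample whose reliability is in question, and in a large hypothesis set many of them may be wrong.

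Haussler, Kearns, Seung, and Tishby [2] decomposed the union bound according to true error rates, which a learner cannot see. Scheffer and Joachims [5] used the distribution of error rates for model selection. Langford and McAllester [4] obtained a bound computable from the histogram of training errors. The closest work to ours is Langford's tighter version [3, Theorem 2.2], which is the theorem proved here. Its proof, the simplest earlier one we know, has two stages. The first establishes a bound in terms of an unobservable sum. The second compares that sum with an observable one, by applying Markov's inequality to a specially weighted distribution over hypotheses.

Our argument needs neither stage. Suppose that the bound fails on two independent samples, and take an offending hypothesis from the sample with the larger bound. Either the other sample overestimated this one hypothesis, or the other sample's bound already paid for it. Both events are unlikely. The use of a second sample is due to Vapnik and Chervonenkis [7], and section 4.3 explains what we borrow.

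The remaining sections:

1. State and prove the shell bound.
2. Show that the printed Binomial tail needs correcting.
3. Compare the argument with earlier ones.

## 2 The Discrete Shell Bound

Let $H$ be a finite set of hypotheses $h: X\to\{0,1\}$, and let the sample $S$ consist of $m\ge 1$ independent draws from a distribution $D$ on $X\times\{0,1\}$. Write $e(h)=\Pr_{(x,y)\sim D}(h(x)\ne y)$ for the true error rate of $h$, and $\hat e_S(h)$ for its error rate on $S$.

### 2.1 A single hypothesis

A hypothesis with true error rate $p$ makes exactly $K$ errors with probability

$$B\left(\tfrac Km,p\right)=\binom mK p^K(1-p)^{m-K}.$$

This is nonincreasing in $p$ on $[\frac Km,1]$, since its logarithmic derivative is $\frac{K-mp}{p(1-p)}$.

For $\alpha\in(0,1]$, the Clopper–Pearson lower confidence limit [1] after $i$ errors is

$$\ell\left(\tfrac im,\alpha\right)=\min\Big\{p\in[0,1]:\ \sum_{j\ge i}B\left(\tfrac jm,p\right)\ge\alpha\Big\}.$$

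It has the standard property that, for each fixed $h$,

$$\Pr_{S\sim D^m}\big(e(h)<\ell(\hat e_S(h),\alpha)\big)\le\alpha. \tag{1}$$

To check this, let $i$ be the least count with $e(h)<\ell(\frac im,\alpha)$; if there is none, the event is empty. The event requires at least $i$ errors, which has probability less than $\alpha$ by the definition of $\ell$.

### 2.2 The whole hypothesis set

Following [3], for $0\le\epsilon\le 1-\frac Km$ define the observable quantity

$$\hat P\left(H,\tfrac Km,\epsilon,\delta\right)=2\sum_{h\in H}B\Big(\tfrac Km,\ \max\left\{\tfrac Km+\epsilon,\ \ell\left(\hat e_S(h),\tfrac\delta2\right)\right\}\Big).$$

Each hypothesis is assigned the smallest plausible error rate which is at least $\frac Km+\epsilon$, and is charged its chance of making $K$ errors at that rate. (In [3], the tail defining $\ell$ is printed with $j>i$ in place of $j\ge i$. See section 3.)

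**Theorem 2.1** *(Observable Shell Bound [3]) For every $\delta\in(0,1]$, every distribution $D$, and every finite $H$,*

$$\Pr_{S\sim D^m}\Big(\forall h\in H:\ e(h)<\hat e_S(h)+\min\left\{\epsilon:\ \hat P\left(H,\hat e_S(h),\epsilon,\tfrac{\delta}{2m}\right)\le\tfrac{\delta}{2m}\right\}\Big)\ge1-\delta.$$

For a hypothesis with $K<m$ errors the minimum exists, because $\hat P$ is continuous in $\epsilon$ and vanishes at $\epsilon=1-\frac Km$. For $K=m$ no $\epsilon$ qualifies and the bound is read as $+\infty$. Thus, as in [3], only $m$ values of $K$ matter.

**Proof** Put $\alpha=\frac{\delta}{4m}$ and $\ell_S(h)=\ell(\hat e_S(h),\alpha)$. Fix $K<m$, and let $t_S\ge\frac Km$ be the true error bound which $S$ assigns to hypotheses with $K$ errors. By definition,

$$\sum_{h\in H}B\left(\tfrac Km,\ \max\{t_S,\ell_S(h)\}\right)\le\alpha. \tag{2}$$

Call $S$ *bad* if some hypothesis has $K$ errors on $S$ and true error at least $t_S$. Let $h_S$ be the first such hypothesis in a fixed ordering of $H$, and let $q$ be the probability that $S$ is bad.

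Draw $S$ and $S'$ independently from $D^m$. By symmetry, with probability at least $q^2/2$ both are bad and $t_S\le t_{S'}$. In that case $e(h_{S'})\ge t_S$, so one of the following events occurs.

1. *$S'$ is bad, and $e(h_{S'})<\ell_S(h_{S'})$.* Given a bad $S'$, the hypothesis $h_{S'}$ is fixed, so (1) applies to the draw of $S$. This event therefore has probability at most $q\alpha$.

2. *$S$ is bad, and some $h$ with $e(h)\ge\max\{t_S,\ell_S(h)\}$ has $K$ errors on $S'$.* Given a bad $S$, each such $h$ has $K$ errors on $S'$ with probability $B(\frac Km,e(h))$, which by monotonicity is at most its term in (2). By the union bound, this event also has probability at most $q\alpha$.

Hence

$$\frac{q^2}{2}\le 2q\alpha,$$

so $q\le4\alpha=\frac\delta m$. Summing over $K=0,\dots,m-1$ proves the theorem. $\square$

## 3 A Lower Bound for the Strict Tail

Could the tail be left as printed? The formula in [3] is

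$$\ell^{>}\left(\tfrac im,\alpha\right)=\min\Big\{p:\ \sum_{j>i}B\left(\tfrac jm,p\right)\ge\alpha\Big\},$$

and it has two problems.

First, the proof of Lemma 2.3 in [3] starts from property (1), which is false for $\ell^>$. With $m=2$ and $\alpha=\frac19$ we have $\ell^>(\frac12,\frac19)=\frac13$. A hypothesis with true error $\frac14$ makes exactly one error with probability $\frac38$, so it lies below its limit with probability greater than $\alpha$.

Second, at $i=m$ the minimum is over an empty set. The natural readings are to take it to be $1$ or, equivalently for $K<m$, to omit hypotheses with $m$ errors from $\hat P$. The resulting bound can then fail with probability arbitrarily close to one.

**Theorem 3.1** *(Strict Tail) Replace $\ell$ by $\ell^>$ in $\hat P$, with $\ell^>(1,\alpha)=1$. For every $m\ge1$, every $\delta\in(0,1]$, and every integer $n\ge 4m^3/\delta$, there are $D$ and $H$ with $|H|=n$ for which the bound in theorem 2.1 fails with probability at least $1-\binom m2/n$.*

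**Proof** Let $x$ be uniform on $\{1,\dots,n\}$ and let $y=1$ always. For $j=1,\dots,n$, let $h_j$ predict $1$ only at $x=j$. Every true error rate is $1-\frac1n$.

With probability at least $1-\binom m2/n$ the sample points are distinct. Then $m$ hypotheses make $m-1$ errors and the others make $m$. Take $K=m-1$ and $\epsilon=\frac1m-\frac1n$. A hypothesis with $m$ errors contributes $B(\frac Km,1)=0$ to the sum. Each of the remaining $m$ contributes $mp^{m-1}(1-p)$ for some $p\ge1-\frac1n$, which is at most $\frac mn$. Therefore

$$\hat P\left(H,\tfrac Km,\epsilon,\tfrac\delta{2m}\right)\le\frac{2m^2}{n}\le\frac{\delta}{2m}.$$

The bound then asserts that these $m$ hypotheses have true error less than $1-\frac1n$, which is false. $\square$

We therefore take theorem 2.1 to be the intended statement. One could also keep $\ell^>$ for $i<m$ and adopt some other rule at $i=m$. The first problem remains, so the argument in [3] does not cover such variants, and we claim for them only what section 4.2 gives.

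## 4 Discussion

### 4.1 Comparison with the Two-Stage Proof

Both proofs use property (1), the monotonicity of $B$, and union bounds. The proof in [3] also needs:

1. The unobservable sum $P=\sum_{h:\,e(h)>K/m+\epsilon}B(\frac Km,e(h))$, and a separate shell bound in terms of it.
2. A lemma that $\hat P\ge P$ with high probability. This is the bulk of that proof, and is where the weighted distribution on $H$ and Markov's inequality enter.
3. A passage from that lemma, which holds for a fixed $\epsilon$, to the $\epsilon$ selected by the sample. This step is left implicit in [3]. It can be supplied by locating a deterministic critical value of $\epsilon$ and handling ties there.

All three are replaced by the observation that $S$ and $S'$ can be exchanged. Conditioning on $S$ fixes $t_S$, so the dependence of the bound on the sample needs no separate treatment. The constant in $\alpha=\frac\delta{4m}$ also has a plain explanation: there are two orderings of the samples, two events, and $m$ values of $K$.

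### 4.2 Other Confidence Limits

The proof uses nothing about $\ell$ beyond (1). Let $\ell_S(h)\in[0,1]$ be any statistic with $\Pr_S(e(h)<\ell_S(h))\le\beta$ for each fixed $h$, and let $t_S$ be the least value in $[\frac Km,1]$ satisfying (2). The first event in the proof now has probability at most $q\beta$, so $q\le2(\alpha+\beta)$. The resulting shell bound fails with probability at most $2m(\alpha+\beta)$. In particular, theorem 2.1 holds unchanged for every lower confidence limit satisfying (1).

### 4.3 Connection with Symmetrization and Selective Inference

Classical symmetrization [7] selects an offending hypothesis on one sample and uses a second sample as a test set for it. Our treatment of the first event is exactly that step. The difference is that we require both samples to be bad and order them by their bounds. This lets the union bound computed from one sample be applied to the other.

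Adapting a union bound to the number of serious competitors is also the goal of recent work on the winner's curse by Zrnic and Fithian [8] and by Shi and Barber [6]. Their intervals differ from the shell bound, being built from the gaps between the apparent winner and the other candidates.
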